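# A SHORT PROOF OF THE GAUSSIAN APPROXIMATION AND BOOTSTRAP FOR THE MULTITAPER WAVE-SHAPE F-TEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wave-shape F-test of Liu and Wu detects non-sinusoidal oscillations in physically dependent noise. Its calibration rests on their theorem that the null distribution is approximated, at a polynomial rate, by its Gaussian counterpart and by the bootstrap. We give a short self-contained proof, with no $m$-dependent approximation, blocking, truncation or quoted high-dimensional central limit theorem. The main step is an approximate integration by parts formula for the noise. The proof needs only three moments, allows a wider range of bandwidths, and gives an explicit rate.

## 1. Introduction

A periodic signal that is not sinusoidal shares its energy among several harmonics, and each of them may be too weak for Thomson's F-test [Tho82] to detect. The *wave-shape F-statistic* of Liu and Wu [LW23] adds Thomson's statistic over the harmonics of a candidate frequency and maximizes over the candidates. Its null distribution has no closed form. The main theorem of [LW23], Theorem 5.2, states that this distribution changes by $O(N^{-c})$ in Kolmogorov distance when the noise is replaced by a Gaussian process with the same covariance. Its companion, Theorem 5.3, allows that covariance to be estimated from the data, and so justifies the bootstrap.

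To our knowledge, the proof in [LW23] is the only one available. It makes the numerators into sums of independent terms by $m$-dependent approximation, blocking and truncation, with errors controlled by the Freedman and Fuk–Nagaev inequalities. It then approximates balls by polytopes and applies the central limit theorem of [CCK17] and the comparison and anti-concentration theorems of [WZ23]. The denominators need a separate theory, which passes through lag-window estimates and the deviation bounds of [XW12].

In this paper we prove both theorems from three observations.

1. Applying a covariance identity twice shows that the noise satisfies the Gaussian integration by parts formula up to an error of second order. The noise can therefore be replaced by a Gaussian vector with *exactly* the same covariance in any function with small third derivatives.
2. The square root of Thomson's statistic is a ratio of two Euclidean seminorms, and a single observation has little effect on either. One replacement lemma therefore handles both numerators and denominators.
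3. A maximum of seminorms is convex, so its anti-concentration follows from one more integration by parts. It is also subadditive, so the bootstrap follows from a coupling.

We quote only textbook facts, chiefly martingale convergence and Gaussian concentration. For the bootstrap we also quote Slepian's tridiagonal description of the tapers [Sle78].

The tools have a history, which we now recall. Invariance principles in terms of third derivatives go back to Lindeberg; see [Cha06], and [Röl13] for the interpolation form. Combining interpolation, a smoothed maximum and anti-concentration is the scheme of [CCK13]. The covariance identity is known [DH19], and its repeated use is the idea behind second-order Poincaré inequalities for independent variables [Cha08; Due21]. Gaussian approximations for maxima of physically dependent sums are proved in [ZW17] and [JPW26]. The latter also resamples single innovations along a Gaussian interpolation; it reaches the optimal rate, with moments of logarithmic order and a much longer argument. Anti-concentration of convex functions through the sign of the Laplacian appears in [IG26], and sharper bounds for maxima of degenerate Gaussian vectors are in [Vij26]. The view of the multitaper estimate as a projection is developed in [KRD21]. Our contribution is to put these ideas into forms with short proofs, notably Proposition B.2, and to show that they suffice for the F-test. We do not treat the results of [LW23] under the alternative hypothesis.

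Section 2 sets up the model and the statistic, and Section 3 states the theorems. Appendix A contains two facts on the tapers, Appendix B the probabilistic lemmas, and Appendix C the proofs of the theorems.

We write $|x|$ for the Euclidean norm, $\|B\|$ and $\|B\|_F$ for the operator and Frobenius norms, and $\|U\|_p$ for the $\mathcal L^p$ norm. A linear map from $\mathbb R^N$ to $\mathbb C^m$ is regarded as a real matrix with $2m$ rows. The Kolmogorov distance is $\rho(U,U')=\sup_t|\mathbb P(U\le t)-\mathbb P(U'\le t)|$. Throughout, $N$ is sufficiently large.

## 2. Mathematical model and statistics

### 2.1. Mathematical model

We work under the null hypothesis, where the data are pure noise. Thus we observe $X=(X_0,\dots,X_{N-1})$, where

$$X_n=g(\dots,\varepsilon_{n-1},\varepsilon_n),\qquad \mathbb EX_n=0,$$

and the innovations $\varepsilon_t$, $t\in\mathbb Z$, are i.i.d. For a function $U$ of the innovations, let $U^{(t)}$ be its value when $\varepsilon_t$ is replaced by an independent copy, and put $\Delta_tU=U-U^{(t)}$. The physical dependence measures [Wu05] are $\theta_{n,p}=\|\Delta_0X_n\|_p$ and $\Theta_{m,p}=\sum_{n\ge m}\theta_{n,p}$. We abbreviate $\theta_n=\theta_{n,3}$, which vanishes for $n<0$.

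Let $r_\tau=\mathbb EX_0X_\tau$, let $S(f)=\sum_\tau r_\tau e^{-\mathrm i2\pi\tau f}$ be the spectral density, and let $\Sigma$ be the covariance matrix of $X$.

**Assumption 2.1.** *We have $X_0\in\mathcal L^3$, $\ \Psi:=\sum_{n\ge0}(2n+1)\theta_n<\infty$, and $S_{\min}:=\min_fS(f)>0$.*

By Lemma B.1 below, $\Psi<\infty$ makes $S$ well defined and Lipschitz.

### 2.2. Multitaper estimate

Let $\mathbf v_k=(v_{k,j})_{0\le j<N}$ be the DPSS tapers of bandwidth $W$, with eigenvalues $\lambda_k$ (see Appendix A). Put $V_k(f)=\sum_jv_{k,j}e^{-\mathrm i2\pi fj}$. With $K$ tapers, define for $x\in\mathbb R^N$

$$J_fx=\Big(\sum_{j=0}^{N-1}v_{k,j}x_je^{-\mathrm i2\pi fj}\Big)_{0\le k<K}\in\mathbb C^K,\qquad \hat S^{mt}_x(f)=\frac{|J_fx|^2}{K}.$$

**Assumption 2.2.** *We have $W\asymp N^{-\gamma}$ for some $\gamma\in(2/3,1)$, $\ K/(2NW)\to1$, and $\Lambda_N:=\sum_{k<K}(1-\lambda_k)\le1/2$ for large $N$.*

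### 2.3. Wave-shape F-statistic

Let $\mathbf V=(V_k(0))_{0\le k<K}\in\mathbb R^K$. The amplitude estimate and Thomson's statistic are

$$\hat\mu_x(f)=\frac{\mathbf V^\top J_fx}{|\mathbf V|^2},\qquad T_x(f)=\frac{(K-1)\,|\mathbf V|^2\,|\hat\mu_x(f)|^2}{|J_fx-\hat\mu_x(f)\mathbf V|^2},$$

with any fixed convention when the denominator vanishes. Fix $L\in\mathbb N$. Let $\pi_N$ be any nonempty finite set of frequencies and $\sigma:\pi_N\to\{1,\dots,L\}$ any function. The wave-shape F-statistic is

$$F_x=\max_{f\in\pi_N}\sum_{l=1}^{\sigma(f)}T_x(lf).$$

## 3. Bootstrap of the wave-shape F-test

The bootstrap of [LW23] first removes a fitted oscillation. Given an estimated fundamental frequency $\hat f$ and an order $\hat L\le L$, put

$$\hat X_n=X_n-2\operatorname{Re}\sum_{l=1}^{\hat L}\hat\mu_X(l\hat f)\,e^{\mathrm i2\pi l\hat fn}.\tag{1}$$

We allow $\hat f$ and $\hat L$ to be arbitrary measurable functions of $X$. Conditionally on $X$, the bootstrap sample is $Y^*\sim\mathcal N(0,\hat\Sigma)$, where $\hat\Sigma$ is the multitaper covariance estimate

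$$\hat\Sigma_{jj'}=\int_{-1/2}^{1/2}\hat S^{mt}_{\hat X}(f)\,e^{\mathrm i2\pi(j-j')f}\,df .$$

Let $Y\sim\mathcal N(0,\Sigma)$, and set

$$a=\min\Big\{\frac{1-\gamma}{6},\ \frac{3\gamma-2}{20}\Big\}>0.$$

The first result is the Gaussian approximation.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, uniformly in $\pi_N$ and $\sigma$,*

$$\rho(F_X,F_Y)=O(N^{-a}\log^2N).$$

The second compares $F_Y$ with the conditional law of the bootstrap statistic.

**Theorem 3.2.** *Under the same assumptions there is a constant $C$ such that, with probability $1-O(N^{-a})$,*

$$\rho(F_Y,\,F_{Y^*}|X)\le CN^{-a}\log^2N\qquad\text{and}\qquad\rho(F_X,\,F_{Y^*}|X)\le CN^{-a}\log^2N.$$

**Remark 3.3.** These statements contain Theorems 5.2 and 5.3 of [LW23], with any $c<a$. In particular, $c$ does not depend on the noise. Indeed, the hypotheses there include:

- $S_{\min}>0$, and $X_0\in\mathcal L^p$ with $\Theta_{m,p}=O(m^{-\alpha})$ for some $p>4$ and $\alpha>1$. Hence $\Psi\le2\sum_{m\ge0}\Theta_{m,p}<\infty$.
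- $W\asymp N^{-\gamma}$ with $1>\gamma>\frac{5p-2}{6p-4}>\frac56$, together with $K/(2NW)\to1$ and $\Lambda_N\to0$.
- A fixed bound on $\sigma$, namely $1/(2f_a)$, where $f_a>0$ is the lowest frequency searched.

The conditional distance is random, and the proof of Theorem 5.3 in [LW23] likewise bounds it outside an event of polynomially small probability. We make no claim that $a$ is optimal.

## Appendix A. DPSS tapers and two of their properties

The tapers $\mathbf v_0,\dots,\mathbf v_{N-1}$ are the real orthonormal eigenvectors of the matrix $\big[\frac{\sin2\pi W(j-j')}{\pi(j-j')}\big]_{0\le j,j'<N}$, whose diagonal entries are $2W$. The eigenvalues satisfy $1>\lambda_0>\dots>\lambda_{N-1}>0$ and $\lambda_k=\int_{-W}^W|V_k(f)|^2df$.

**Lemma A.1.** *Under Assumption 2.2, $\sum_{k<K}v_{k,j}^2\le4W$ for every $j$.*

*Proof.* We have $\sum_{k<N}\lambda_kv_{k,j}^2=2W$, and $\lambda_k\ge1-\Lambda_N\ge1/2$ for $k<K$. □

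The next lemma is used only in Theorem 3.2, to control the fitted oscillation in (1). A sharp estimate is given in [Wu26] when $0\le 2NW-K=O(\log^2N)$, but the hypotheses of [LW23] discard more tapers than that.

**Lemma A.2.** *Under Assumption 2.2, $|\mathbf V|^2\ge N/6$ for large $N$.*

*Proof.* Put $\omega_j=j(N-j)/2$ and $q_j=(j-\frac{N-1}2)^2$. Let $\mathbf C$ be the symmetric tridiagonal matrix with $\mathbf C_{jj}=q_j\cos2\pi W$ and $\mathbf C_{j-1,j}=\omega_j$. By [Sle78, (14) and Section 4.1], $\mathbf v_0,\dots,\mathbf v_{N-1}$ are the eigenvectors of $\mathbf C$, in decreasing order of eigenvalue. Since $\omega_j+\omega_{j+1}+q_j=(N^2-1)/4$,

$$\mathbf H:=\tfrac{N^2-1}4I-\mathbf C=\mathbf H_0+(1-\cos2\pi W)\operatorname{diag}(q_j),$$

where $(\mathbf H_0x)_j=\omega_j(x_j-x_{j-1})-\omega_{j+1}(x_{j+1}-x_j)$ and $\omega_0=\omega_N=0$.

The matrix $\mathbf H_0$ sends the sequence $j^k$ to $\frac{k(k+1)}2j^k$ plus a polynomial of lower degree. Its eigenvalues are therefore $k(k+1)/2$ for $0\le k<N$. As $\mathbf H\succeq\mathbf H_0$, the eigenvalue of $\mathbf H$ at $\mathbf v_k$ is at least $k(k+1)/2$. The all-ones vector is $\mathbf 1=\sum_{k<N}V_k(0)\mathbf v_k$, and $\mathbf H_0\mathbf 1=0$. Hence

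$$\frac{K^2}2\big(N-|\mathbf V|^2\big)\le\mathbf 1^\top\mathbf H\mathbf 1=(1-\cos2\pi W)\frac{N^3-N}{12}\le\frac{\pi^2W^2N^3}6 .$$

Thus $|\mathbf V|^2/N\ge1-\frac{\pi^2}{12}(2NW/K)^2$, which tends to $1-\pi^2/12>1/6$. □

## Appendix B. Technical lemmas

### B.1. Replacing the noise by a Gaussian vector

Let $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$ and $\mathcal P_t=\mathbb E[\,\cdot\,|\mathcal F_t]-\mathbb E[\,\cdot\,|\mathcal F_{t-1}]$.

**Lemma B.1.** *Let $U\in\mathcal L^q$ and $U'\in\mathcal L^{q/(q-1)}$ be functions of the innovations, where $1<q<\infty$. Then*

$$\operatorname{Cov}(U,U')=\sum_{t\in\mathbb Z}\mathbb E[\mathcal P_tU\cdot\Delta_tU'],\qquad\|\mathcal P_tU\|_q\le\|\Delta_tU\|_q.\tag{2}$$

*In particular $\sum_{\tau\ge0}(2\tau+1)|r_\tau|\le\Psi^2$, so $S$ is Lipschitz under Assumption 2.1.*

*Proof.* By martingale convergence, $U-\mathbb EU=\sum_t\mathcal P_tU$ in $\mathcal L^q$. The variable $U'-\Delta_tU'$ does not involve $\varepsilon_t$, while $\mathcal P_tU$ integrates to zero in $\varepsilon_t$. Their product thus has mean zero, which gives the identity. The inequality holds because $\mathcal P_tU=\mathbb E[\Delta_tU|\mathcal F_t]$. Finally, (2) gives $|r_\tau|\le\sum_n\theta_n\theta_{n+\tau}$, and we sum over $\tau$. □

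The following proposition is the main step.

**Proposition B.2.** *Let Assumption 2.1 hold. Let $\phi\in C^3(\mathbb R^N)$ be bounded with bounded derivatives, and suppose $|\partial_{ijk}\phi|\le b$ for all $i,j,k$. Then*

$$|\mathbb E\phi(X)-\mathbb E\phi(Y)|\le2\Psi^3Nb.$$

*Proof. Step 1: integration by parts for $X$.* Let $h\in C^2(\mathbb R^N)$ be bounded with bounded derivatives, with $|\partial_{jk}h|\le b$ for all $j,k$. We claim that, for each $i$,

$$\Big|\mathbb E[X_ih(X)]-\sum_j\Sigma_{ij}\,\mathbb E\,\partial_jh(X)\Big|\le5\Psi^3b.\tag{3}$$

Put $R_t=\sum_j|\Delta_tX_j|$, so that $\|R_t\|_3\le\sum_j\theta_{j-t}\le\Psi$. Taylor's formula gives

$$\Big|\Delta_th(X)-\sum_j\Delta_tX_j\,\partial_jh(X)\Big|\le bR_t^2,\qquad|\Delta_s\partial_jh(X)|\le bR_s.\tag{4}$$

Let $\mathcal Q_tX_j=X_j-\mathbb E[X_j|\varepsilon_r,\,r\ne t]$. This is $\Delta_tX_j$ with the copy of $\varepsilon_t$ integrated out. Set $U_{tj}=\mathcal P_tX_i\cdot\mathcal Q_tX_j$. By (2), the first bound in (4) and Hölder's inequality,

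$$\Big|\mathbb E[X_ih(X)]-\sum_{t,j}\mathbb E[U_{tj}\,\partial_jh(X)]\Big|\le\sum_t\theta_{i-t}\,b\Psi^2\le\Psi^3b .$$

Also $\sum_t\mathbb EU_{tj}=\Sigma_{ij}$ by (2). So it remains to bound $\sum_{t,j}\operatorname{Cov}(U_{tj},\partial_jh(X))$. Applying (2) again, now with the second bound in (4), we get

$$\sum_{t,j}\big|\operatorname{Cov}(U_{tj},\partial_jh(X))\big|\le\Psi b\sum_{s,t,j}\|\Delta_sU_{tj}\|_{3/2}.\tag{5}$$

If $\xi$ is $\mathcal P_tX_j$ or $\mathcal Q_tX_j$, then

$$\|\xi\|_3\le\theta_{j-t},\qquad\|\Delta_s\xi\|_3\le2\min(\theta_{j-s},\theta_{j-t}).$$

Indeed, $\xi$ is a conditional expectation of $\Delta_tX_j$, which gives the first bound and hence $\|\Delta_s\xi\|_3\le2\theta_{j-t}$. Moreover, $\xi$ is a difference of two terms, each obtained from $X_j$ by integrating out a set of innovations. By Jensen's inequality such integration does not increase $\|\Delta_s\cdot\|_3$, so $\|\Delta_s\xi\|_3\le2\theta_{j-s}$.

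The product rule $\Delta_s(\xi\xi')=\xi'\Delta_s\xi+\xi^{(s)}\Delta_s\xi'$ now yields

$$\|\Delta_sU_{tj}\|_{3/2}\le2\theta_{j-t}\min(\theta_{i-s},\theta_{i-t})+2\theta_{i-t}\min(\theta_{j-s},\theta_{j-t}).$$

Sum the first term over $j$ and then over $(s,t)$. Sum the second over $(s,j)$ and then over $t$. Since

$$\sum_{m,n\ge0}\min(\theta_m,\theta_n)\le\sum_{m,n\ge0}\theta_{\max(m,n)}=\Psi,$$

the total is at most $4\Psi^2$. With (5), this proves (3).

*Step 2: interpolation.* Take $Y$ independent of $X$, and put $X(u)=\sqrt u\,X+\sqrt{1-u}\,Y$. For $0<u<1$,

$$\frac d{du}\mathbb E\phi(X(u))=\frac12\sum_i\mathbb E\Big[\Big(\frac{X_i}{\sqrt u}-\frac{Y_i}{\sqrt{1-u}}\Big)\partial_i\phi(X(u))\Big].$$

Gaussian integration by parts gives

$$\frac{\mathbb E[Y_i\,\partial_i\phi(X(u))]}{\sqrt{1-u}}=\sum_j\Sigma_{ij}\,\mathbb E\,\partial_{ij}\phi(X(u)).$$

Given $Y$, the function $x\mapsto\partial_i\phi(\sqrt u\,x+\sqrt{1-u}\,Y)$ has second partial derivatives at most $ub$. By (3), the term with $X_i$ therefore equals the same sum, up to an error $5\Psi^3b\sqrt u$. The derivative is thus at most $\frac52\Psi^3Nb\sqrt u$ in absolute value, and we integrate over $u$. □

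**Corollary B.3.** *Let Assumption 2.1 hold. Let $G(x)=\max_{1\le i\le n}(\pm|B_ix|+b_i)$, with arbitrary signs and constants $b_i$, where every column of every matrix $B_i$ has length at most $\eta$. Then for all $t\in\mathbb R$ and $\delta>0$,*

$$\mathbb P(G(X)\le t-\delta)\le\mathbb P(G(Y)\le t)+C\Psi^3N\Big(\frac{\eta\,(3+\log n)}\delta\Big)^3,$$

*where $C$ is absolute. The same holds with $X$ and $Y$ exchanged.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $\beta=(3+\log n)/\delta$, put

$$\psi_i(x)=\pm\sqrt{1+\beta^2|B_ix|^2}+\beta(b_i-t)+2,\qquad Q=\sum_ie^{\psi_i},\qquad\phi=\chi(Q).$$

Then $e^{\beta(G-t)+1}\le Q\le ne^{\beta(G-t)+3}$, so $\mathbf 1\{G\le t-\delta\}\le\phi\le\mathbf 1\{G\le t\}$.

In any dimension, the first three derivatives of $y\mapsto\sqrt{1+|y|^2}$ along unit vectors are bounded by an absolute constant. For $m=1,2,3$, the partial derivatives of order $m$ of $\psi_i$ are therefore at most $C(\beta\eta)^m$, and those of $Q$ are at most $C(\beta\eta)^mQ$. Since $\phi$ vanishes where $Q>2$, those of $\phi$ are at most $C(\beta\eta)^m$. Now apply Proposition B.2. □

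### B.2. Seminorms of a Gaussian vector

From now on $Z\sim\mathcal N(0,I_N)$. We use the standard concentration inequality: for any real matrix $B$ and $u\ge0$,

$$\mathbb P\Big(\big||BZ|-\|B\|_F\big|>(1+u)\|B\|\Big)\le2e^{-u^2/2}.$$

This is concentration of the $\|B\|$-Lipschitz function $|Bz|$ about its mean [BLM13, Theorem 5.6], combined with $0\le\|B\|_F-\mathbb E|BZ|\le\|B\|$, which follows from the Gaussian Poincaré inequality [BLM13, Theorem 3.20]. Take $1+u=\log N$. For any family of $O(N^3)$ matrices, a union bound gives, with probability $1-O(1/N)$,

$$\big||BZ|-\|B\|_F\big|\le\|B\|\log N\quad\text{for all $B$ in the family.}\tag{6}$$

The anti-concentration bound that we need requires no nondegeneracy of the individual matrices.

**Lemma B.4.** *Let $M(z)=\max_{1\le i\le n}|B_iz|$, where each $B_i$ has rank at most $d$ and $\max_i\|B_i\|=1$. For $t\in\mathbb R$ and $0<\delta<1$,*

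$$\mathbb P(|M(Z)-t|\le\delta)\le5r\delta^{1/3},\qquad r:=\sqrt{2d+4\log(n/\delta)}.$$

*Proof.* Let $\Pi_i$ be the orthogonal projection onto the row space of $B_i$, and put $H(z)=\max_i|\Pi_iz|$. Then $M\le H$. Inside probabilities and expectations, all functions are evaluated at $Z$. We have $\mathbb Ee^{H^2/4}\le n2^{d/2}\le\delta e^{r^2/4}$, so the Markov and Jensen inequalities give $\mathbb P(H>r)\le\delta$ and $\mathbb EH\le r$.

At almost every $z$, the function $M$ is positive and differentiable. There $\nabla M=B_i^\top B_iz/|B_iz|$ for a maximizing index $i$, and this vector lies in the row space of $B_i$. Hence

$$M=\langle z,\nabla M\rangle=\langle\Pi_iz,\nabla M\rangle\le H\,|\nabla M|.\tag{7}$$

Choose a smooth nondecreasing $h:\mathbb R\to[0,3\delta]$ whose derivative has compact support and equals $1$ on $[t-\delta,t+\delta]$. Then

$$\mathbb E\big[h'(M)|\nabla M|^2\big]\le\mathbb E\big[h(M)\langle Z,\nabla M\rangle\big]\le3\delta r.\tag{8}$$

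For the first inequality, replace $M$ by a mollification $\tilde M$, which is smooth and convex. By Gaussian integration by parts, the right side then exceeds the left by $\mathbb E[h(\tilde M)\operatorname{tr}\nabla^2\tilde M]\ge0$. As the mollifier shrinks, $\tilde M\to M$ uniformly and $\nabla\tilde M\to\nabla M$ boundedly and almost everywhere, so the inequality passes to the limit. The second inequality follows from (7) and $\mathbb EM\le r$.

On the event $\{|M-t|\le\delta,\ M>r\delta^{1/3},\ H\le r\}$, (7) gives $|\nabla M|\ge\delta^{1/3}$. By (8), this event has probability at most $3r\delta^{1/3}$. Since $M$ dominates the absolute value of a standard normal variable, $\mathbb P(M\le r\delta^{1/3})\le r\delta^{1/3}$. Finally, $\mathbb P(H>r)\le\delta\le r\delta^{1/3}$. □

## Appendix C. Proofs in Section 3

The statistic is invariant under scaling, so we assume $\max S=1$. Then $S_{\min}I\preceq\Sigma\preceq I$. Implied constants may depend on $\Psi$, $S_{\min}$, $L$ and the sequences $W$ and $K$, but not on $N$, $\pi_N$ or $\sigma$. Put $\delta_N=N^{-3a}\log N$. The definition of $a$ gives

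$$\frac{\log N}{\sqrt K}+W=O(\delta_N),\qquad N\Big(\frac{\sqrt W\log N}{\delta_N}\Big)^3=O(N^{-a}).\tag{9}$$

### C.1. Gaussian approximation

Let $\mathbf e=\mathbf V/|\mathbf V|$, and define

$$A_f=\mathbf e^\top J_f,\qquad D_f=\frac{(I-\mathbf e\mathbf e^\top)J_f}{\sqrt{K-1}},\qquad\text{so that}\quad\sqrt{T_x(f)}=\frac{|A_fx|}{|D_fx|}.$$

As a complex matrix, $J_f$ has orthonormal rows. Therefore

$$\|A_f\|_F=\|D_f\|_F=1,\qquad\|A_f\|\le1,\qquad\|D_f\|\le(K-1)^{-1/2}.\tag{10}$$

The matrices $A_f$ and $D_f$ are $1$-periodic in $f$ and $2\pi N$-Lipschitz in operator norm. By Lemma A.1, their columns have length at most $2\sqrt W$. Put

$$\nu(f)=\big(\mathbb E|D_fY|^2\big)^{1/2}=\|D_f\Sigma^{1/2}\|_F\in\big[\sqrt{S_{\min}},\,1\big].$$

Let $\Gamma=N^{-3}\mathbb Z/\mathbb Z$, a set of $N^3$ frequencies, and let $\bar f$ be a multiple of $N^{-3}$ nearest to $f$. Define

$$M(x)=\max_{f\in\pi_N}\Big(\sum_{l=1}^{\sigma(f)}\frac{|A_{l\bar f}\,x|^2}{\nu(l\bar f)^2}\Big)^{1/2},$$

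$$G(x)=\max_{f\in\Gamma}\max\Big\{|A_fx|-2\log N,\ \big||D_fx|-\nu(f)\big|\Big\}.$$

There are at most $LN^3$ pairs $(\bar f\bmod1,\sigma(f))$. So both $M$ and $G$ have the form required in Corollary B.3, with $n=O(N^3)$ and $\eta=O(\sqrt W)$. By (9), the error term of that corollary at $\delta=\delta_N$ is $O(N^{-a})$.

Call $x\in\mathbb R^N$ *$b$-regular* if $|x|\le N$ and $G(x)\le b\delta_N$.

**Lemma C.1.**

1. *For each fixed $b$, we have $\sqrt{F_x}=M(x)+O(\delta_N\log N)$ uniformly over $b$-regular $x$.*
2. *There is a constant $b$ such that each of $X$ and $Y$ is $b$-regular with probability $1-O(N^{-a})$.*

*Proof.* (1) Let $f\in\mathbb R$ and $1\le l\le L$. Since $|x|\le N$, replacing $lf$ by $l\bar f$ changes $A_{lf}x$ and $D_{lf}x$ by $O(1/N)$. Thus

$$|A_{lf}x|=|A_{l\bar f}x|+O(1/N)=O(\log N),\qquad|D_{lf}x|=\nu(l\bar f)+O(\delta_N).\tag{11}$$

As $\nu$ is bounded below, $\sqrt{T_x(lf)}=|A_{l\bar f}x|/\nu(l\bar f)+O(\delta_N\log N)$. The triangle inequality in $\mathbb R^{\sigma(f)}$ gives the claim.

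(2) Write $Y=\Sigma^{1/2}Z$, and apply (6) to $A_f\Sigma^{1/2}$ and $D_f\Sigma^{1/2}$ for $f\in\Gamma$. By (10), with probability $1-O(1/N)$,

$$|A_fY|\le1+\log N,\qquad\big||D_fY|-\nu(f)\big|\le\frac{\log N}{\sqrt{K-1}}\qquad(f\in\Gamma).\tag{12}$$

On this event $G(Y)\le b_0\delta_N$ for a constant $b_0$, by (9). Corollary B.3 then gives $G(X)\le(b_0+1)\delta_N$ with probability $1-O(N^{-a})$. Finally, $\mathbb E|X|^2=\mathbb E|Y|^2\le N$, so each of $|X|$ and $|Y|$ exceeds $N$ with probability at most $1/N$. □

*Proof of Theorem 3.1.* Consider the following property of a random variable $U$: for some constant $C$, with $\delta=C\delta_N\log N$, and uniformly in $t$,

$$\mathbb P(M(Y)\le t-\delta)-O(N^{-a})\le\mathbb P(U\le t)\le\mathbb P(M(Y)\le t+\delta)+O(N^{-a}).\tag{13}$$

It holds for $U=M(X)$ by Corollary B.3, and trivially for $U=M(Y)$. By Lemma C.1 it then holds for $U=\sqrt{F_X}$ and for $U=\sqrt{F_Y}$.

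Now $M(Y)=\max_i|B_iZ|$ for at most $LN^3$ matrices $B_i$ of rank at most $2L$. Each $B_i$ contains a block $A_f\Sigma^{1/2}/\nu(f)$, which has two rows and Frobenius norm at least $\sqrt{S_{\min}}$. Hence $\|B_i\|\ge\sqrt{S_{\min}/2}$. Lemma B.4, applied after dividing by $\max_i\|B_i\|$, gives

$$\sup_t\mathbb P(|M(Y)-t|\le\delta)=O\big(\delta^{1/3}\sqrt{\log N}\big)=O(N^{-a}\log^2N).$$

Consequently, every $U$ with property (13) satisfies

$$\rho(U,M(Y))=O(N^{-a}\log^2N).\tag{14}$$

Since $\rho(F_X,F_Y)=\rho(\sqrt{F_X},\sqrt{F_Y})$, the theorem follows from the triangle inequality. □

### C.2. Covariance estimate and bootstrap

The accuracy of $\hat\Sigma$ is a deterministic consequence of regularity.

**Lemma C.2.** *Fix $b$. On the event that $X$ is $b$-regular, $\|\hat\Sigma-\Sigma\|=O(\delta_N)$, with a nonrandom implied constant.*

*Proof.* For every $x$ we have $K\hat S^{mt}_x(f)=|A_fx|^2+(K-1)|D_fx|^2$. Use (11) with $l=1$ for $x=X$, and take expectations for $x=Y$. Uniformly in $f$, this gives

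$$\hat S^{mt}_X(f)=\nu(\bar f)^2+O(\delta_N),\qquad\mathbb E\hat S^{mt}_Y(\bar f)=\nu(\bar f)^2+O(1/K).$$

On the other hand,

$$\mathbb E\hat S^{mt}_Y(\bar f)=\int_{-1/2}^{1/2}S(\bar f-\xi)\,\frac1K\sum_{k<K}|V_k(\xi)|^2\,d\xi=S(f)+O(W+1/K),$$

because $S$ is Lipschitz and the kernel is a probability density with mass $\Lambda_N/K$ outside $[-W,W]$. By (9), $\sup_f|\hat S^{mt}_X(f)-S(f)|=O(\delta_N)$.

By (11) and Lemma A.2, $|\hat\mu_X(f)|=|A_fX|/|\mathbf V|=O(N^{-1/2}\log N)$ for all $f$. So (1) gives $|\hat X-X|=O(\log N)$. Since $\|J_f\|\le1$,

$$\Big|\hat S^{mt}_{\hat X}(f)^{1/2}-\hat S^{mt}_X(f)^{1/2}\Big|\le\frac{|\hat X-X|}{\sqrt K}=O(\delta_N).$$

Therefore $\sup_f|\hat S^{mt}_{\hat X}(f)-S(f)|=O(\delta_N)$. This supremum bounds $\|\hat\Sigma-\Sigma\|$, because

$$u^\top(\hat\Sigma-\Sigma)u=\int_{-1/2}^{1/2}\big(\hat S^{mt}_{\hat X}(f)-S(f)\big)\Big|\sum_ju_je^{\mathrm i2\pi jf}\Big|^2df\qquad(u\in\mathbb R^N).\qquad\square$$

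*Proof of Theorem 3.2.* Take $b$ from Lemma C.1(2), and condition on a $b$-regular value of $X$. All constants below are uniform over such values.

Let $E=\hat\Sigma^{1/2}-\Sigma^{1/2}$, so that $\hat\Sigma-\Sigma=\hat\Sigma^{1/2}E+E\Sigma^{1/2}$. If $u$ is a unit eigenvector of $E$ with eigenvalue $\kappa$, then

$$|u^\top(\hat\Sigma-\Sigma)u|=|\kappa|\;u^\top(\hat\Sigma^{1/2}+\Sigma^{1/2})u\ge|\kappa|\sqrt{S_{\min}}.$$

Lemma C.2 therefore gives $\|E\|=O(\delta_N)$.

With $Z$ independent of $X$, realize $Y=\Sigma^{1/2}Z$ and $Y^*=\hat\Sigma^{1/2}Z=Y+EZ$. Apply (6) to $\hat\Sigma^{1/2}$, $A_fE$ and $D_fE$ for $f\in\Gamma$, and use (9) and (10). With conditional probability $1-O(1/N)$, we have (12) together with

$$|Y^*|\le N,\qquad|A_fEZ|=O(\delta_N\log N),\qquad|D_fEZ|=O(\delta_N)\qquad(f\in\Gamma).$$

On this event $Y^*$ is $b'$-regular for a constant $b'$. Also, since $M$ is a seminorm,

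$$|M(Y^*)-M(Y)|\le M(EZ)=O(\delta_N\log N).$$

By Lemma C.1(1), $\sqrt{F_{Y^*}}=M(Y)+O(\delta_N\log N)$ on the same event. So, conditionally on $X$, the variable $U=\sqrt{F_{Y^*}}$ satisfies (13) and hence (14). We have already shown (14) for $\sqrt{F_Y}$ and $\sqrt{F_X}$, and the triangle inequality gives both claims. □
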